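# Discovery through Neutral Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal runs costless public tests of an agent's jointly normal values for $N$ projects. Each test is a normal signal of a linear combination of the values. She stops when she likes and proposes a bundle, which passes if its expected value is nonnegative. Suppose she needs some bundle from a given list, and would get one with probability $p$ if every value were revealed. We show that the supremum of her approval probability is $\min\{1,2p\}$, for every list and every prior mean, if and only if no two projects are negatively correlated. In that case she can obtain approval with certainty whenever $p>1/2$, and so can guarantee a median of her full-discovery payoff under any preferences over bundles. The supremum is approached by first comparing projects in a way that barely moves $p$, and then floating one trial balloon. For affiliated projects, comparing two at a time suffices to approach it. Testing one at a time can be asymptotically no better than revealing everything.

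*JEL Classification:* D72, D83

## 1. Introduction

A large proposal rarely reaches a vote untested. A legislative sponsor commissions estimates for one provision after another, and a research director brings pilot results to the board over several meetings. Many of these tests are comparisons, which ask whether one program would do more good than another. The proposer picks each test after seeing the last, decides when the evidence is complete, and only then assembles her package. How much is this control worth, and in what order should she use it?

Sapiro-Gheiler (2022) introduced a model of such public discovery, with correlated normal project values and an agent who approves any bundle of nonnegative expected value. For two projects, he shows how the choice of what to discover balances *improvement*, the chance of passing more, against *spoiling*, the risk of losing what would have passed. He leaves sequential discovery open and obtains partial results for more than two projects.

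We keep his approval rule, allow any number of projects and any nondegenerate normal prior, and let the principal run as many tests as she likes. We also enlarge her instruments: a test may be a noisy signal of any linear combination of project values. With this change the sequential problem has an exact solution.

Suppose the principal needs one bundle from a list, and let $p$ be her chance of success under full discovery. If no two projects are negatively correlated, the value of sequential discovery is
$$\min\{1,2p\}.$$
The number of projects, their means, their covariances and the list matter only through $p$. The condition on correlations is also necessary for the formula to hold for all means and lists (Theorem 1).

The policy behind the formula has two phases. The principal first runs *neutral comparisons*, whose outcomes are uncorrelated with whether full discovery would succeed. These barely change the probability of that event, but they leave essentially one dimension of uncertainty, along which all projects rise and fall together. She then floats a single project as a trial balloon and stops as soon as she has the agent's support.

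Under the same condition on correlations, if $p>1/2$ she can obtain approval with probability exactly one after finitely many tests (Theorem 2). Take two independent projects with mean $-1/2$ and variance one. Neither would pass at the outset, and full discovery passes at least one with probability $0.52$. A suitable sequence of comparisons always passes at least one. For general preferences, including weighted sums of projects, the principal can likewise guarantee a median of her full-discovery payoff.

Finally, we ask which ingredients are needed. For affiliated projects, which include the equally correlated projects of the original model, no test has to involve more than two projects to approach the value. Tests of one project at a time can lose the entire gain as the number of projects grows (Theorem 3). We also give bounds for negative correlation, for committees, and for a class of non-normal priors.

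Two questions remain open. We do not solve the general sequential problem for a principal confined to single-project tests. For weighted preferences, we find the best probability of reaching each payoff level but only bound the best expected payoff.

## 2. Related Literature

Brocas and Carrillo (2007) and Henry and Ottaviani (2019) study influence through the decision to stop producing public evidence about one binary state. Ni, Shen and Tang (2023) study sequential persuasion with a general restricted set of experiments. Liang, Mu and Syrgkanis (2022) solve a problem of dynamic attention to correlated normal attributes, for a decision maker who wants to learn one weighted sum. Here the tests are chosen to persuade, and the relevant sum is chosen after the results are in.

Our problem restricts the signals of Kamenica and Gentzkow (2011). Malamud and Schrimpf (2021) study unrestricted signals about a multidimensional state. Jia, Wang and Xu (2026) bound the loss from designing, in advance, a separate signal for each independent term of a sum. The idea that comparative statements benefit a sender with quasiconvex preferences is due to Chakraborty and Harbaugh (2010), and payoffs that a sender can secure at every posterior are central to Lipnowski and Ravid (2020). Both papers concern cheap talk. Yang and Zentefis (2024) characterize the distributions of posterior medians under unrestricted signals, and a factor of two appears in their bounds. Our agent uses posterior means, and our signals must be normal.

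Our upper bound is the classical argument for Lévy's reflection inequality. Our first phase is a discrete form of Eldan's (2013) stochastic localization, developed further by Lee and Vempala (2016). It is known that this process can be steered to hold one integral fixed, which yields one-dimensional "needles" like those of Lovász and Simonovits (1993); see Kook and Vempala (2025). The closest construction we know is Klartag's (2017), which steers a Gaussian measure so that its center stays on a complex-analytic set. We add the observation that, for an increasing set, the steering can preserve nonnegative correlation. The needles then point in increasing directions, and this makes the reflection bound sharp in every dimension.

## 3. Model

A principal (she) and an agent (he) share a prior $v\sim N(\mu,\Sigma)$ over the agent's values for $N$ projects, with $\Sigma$ positive definite. Write $x(S)=\sum_{i\in S}x_i$. The timing is as follows:

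1. The principal chooses a *test*, consisting of $a\in\mathbb R^N$ and a noise level $\zeta\ge0$. Both players observe $a\cdot v+\zeta\eta$, where $\eta$ is a fresh standard normal variable. The test is *noisy* if $\zeta>0$, and we then normalize $\zeta=1$.
2. She repeats this step, choosing each test from the public history, until an almost surely finite stopping time $\tau\ge0$.
3. She proposes a bundle $S$. The agent approves if $m_\tau(S)\ge0$, where $m_\tau$ is the posterior mean.

A *policy* specifies the tests and the stopping time. Every posterior is normal, say $N(m,C)$, and a noisy test adds $aa^\top$ to the precision $C^{-1}$.

A *single-project test* has $a$ proportional to a coordinate vector $e_i$. A *pairwise comparison* is a noisy test with $a=\alpha e_i-\beta e_j$ and $\alpha,\beta\ge0$. Projects are *nonnegatively correlated* if every entry of $\Sigma$ is nonnegative. They are *affiliated* if the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. Affiliation implies nonnegative correlation, and it holds whenever all pairs share a correlation $\rho\in[0,1)$.

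The principal has a *target*, a nonempty list $\mathcal F$ of nonempty bundles, and wants one of them approved. Passing the grand bundle and passing at least one project are both targets. Section 4.3 treats other preferences. Define
$$A=\{x:\ x(S)\ge0\text{ for some }S\in\mathcal F\},\qquad p=\mathbb P(v\in A),\qquad V=\sup_{\text{policies}}\mathbb P(m_\tau\in A).$$
The set $A$ is closed and *increasing*: if $x\in A$ and $x'\ge x$, then $x'\in A$. Its complement $K$ is convex. We call the posterior probability that $v\in A$ the *outlook* and write it as $p_n$ after $n$ steps. It is a martingale that starts at $p$.

## 4. Sequential Discovery

We start with two benchmarks and then solve the principal's problem. All proofs are in Appendix A.

### 4.1. Benchmark Cases

A normal posterior is symmetric. Hence a bundle that passes now would still pass after full discovery with probability at least one half.

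**Proposition 1 (Upper Bound).** *Every policy satisfies*
$$\mathbb P(m_\tau\in A)=2p-\mathbb E\big[(2p_\tau-1)\mathbf 1\{m_\tau\in A\}\big]-2\,\mathbb E\big[p_\tau\mathbf 1\{m_\tau\notin A\}\big],$$
*and both expectations are nonnegative. Hence $V\le\min\{1,2p\}$.*

The principal therefore loses in two ways: by winning with an outlook above one half, and by giving up with a positive outlook. Tests that are fixed in advance can do little about these losses.

**Proposition 2 (One-Shot Discovery).** *If $p<1/2$, no fixed finite batch of tests has approval probability above $p$.*

Stopping helps. Consider the limiting case of perfect correlation, $v=\mu+d\xi$ with $d\ge0$ and $\xi$ standard normal. Then $v\in A$ exactly when $\xi$ reaches a threshold. Under a long series of weak tests, the posterior mean of $\xi$ approximates a Brownian motion on $[0,1]$. By the reflection principle, it reaches a positive threshold twice as often as it ends above it.

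With several dimensions this argument fails. When one bundle first becomes acceptable, it alone contributes one half to the outlook, and the other bundles typically push the outlook higher.

### 4.2. Optimality of Neutral Comparisons

The principal can remove this loss by creating perfect correlation herself. At a posterior $N(m,C)$, let
$$c=\operatorname{Cov}\big(v,\mathbf 1\{v\in A\}\big).$$
Call a test *neutral* if $a\cdot c=0$. Under nonnegative correlation $c\ge0$, so a neutral test weighs projects against one another.

A *balanced round* of strength $\delta\in(0,1)$ resolves a share $\delta$ of the variance in every neutral direction. Formally, let $y=c/\sqrt{c^\top C^{-1}c}$, or $y=Ce_1/\sqrt{C_{11}}$ if $c=0$. Complete the unit vector $C^{-1/2}y$ to an orthonormal basis with $u_1,\dots,u_{N-1}$. The round consists of the noisy tests
$$a_k=\sqrt{\delta/(1-\delta)}\;C^{-1/2}u_k,\qquad k=1,\dots,N-1.$$

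Let $T\ge2$ be an integer with $10\log(NT)<\sqrt T$. The *two-phase policy* of length $T$ is:

1. Run $T$ balanced rounds of strength $6\log(NT)/T$, recomputing $c$ before each.
2. Select the project that retains the largest share of its prior variance. Test it up to $T-1$ times, with each test removing a share $1/T$ of the variance it had when selected. Stop as soon as $m\in A$.

**Theorem 1 (Value of Sequential Discovery).**

1. *If projects are nonnegatively correlated, then for every $\mu$ and every target,*
$$V=\min\{1,2p\}.$$
*The two-phase policy comes within $10\log(NT)/\sqrt T$ of this value.*
2. *If some entry of $\Sigma$ is negative, there are a mean $\mu$ and a target for which $p=1/2$ and $V<1$.*

Full discovery shows both which bundle is best and whether that bundle is good enough. The first kind of information helps the principal, because she chooses her proposal afterward. The second carries the risk of spoiling. Neutral comparisons supply the first while withholding the second.

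Three facts drive the proof. A balanced round adds only $O(\delta^2)$ to the variance of the outlook. It shrinks every $2\times2$ principal minor of $C$ by a factor of $1-\delta$ or better. And it keeps the entries of $C$ nonnegative. Many weak rounds therefore lead to the perfectly correlated benchmark with almost the original outlook. The number of rounds depends on $N$ only through its logarithm, and not at all on the target or the prior.

The theorem also ranks the ways of opening a campaign.

**Corollary 1 (Cost of an Opening).** *Let projects be affiliated. Suppose the principal begins with a given policy of single-project tests and pairwise comparisons, which stops at time $\nu$, and then continues freely. Her loss relative to $V$ is $\mathbb E(2p_\nu-1)^+$ if $p\le1/2$, and $\mathbb E(1-2p_\nu)^+$ if $p\ge1/2$.*

The order of early tests is thus irrelevant as long as the outlook stays on its initial side of one half. An early trial balloon is costly exactly to the extent that it carries the outlook across that level.

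### 4.3. Approval with Certainty

In the two-phase policy, a small amount of noise leaks into the outlook. When the outlook starts above one half, the principal can keep it there after every possible test result.

**Theorem 2 (Certain Approval).** *If projects are nonnegatively correlated and $p>1/2$, some policy made of balanced rounds obtains approval with probability one.*

Because $K$ is convex, the probability of failure is log-concave in the results of a round. Neutrality places its average near its maximum, so even an extreme result can raise it only slightly. The principal weakens her tests as the outlook nears one half, but never so quickly that learning stalls.

Now let the principal receive $w(S)\ge0$ from an approved bundle $S$, with $w(\emptyset)=0$. A weighted sum of projects is one example. Her payoff at posterior mean $x$ is $u(x)=\max\{w(S):x(S)\ge0\}$. Let $U=u(v)$ be her full-discovery payoff, with quantile function $F^{-1}$, and let $s_t=\min\{1,2\,\mathbb P(U\ge t)\}$.

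**Corollary 2 (General Preferences).** *Let projects be nonnegatively correlated.*

1. *For every $t>0$, the supremum over policies of $\mathbb P(u(m_\tau)\ge t)$ is $s_t$.*
2. *Some policy pays at least the smallest median of $U$ with probability one. No policy pays more than the largest median with probability one.*
3. *The best expected payoff satisfies*
$$\sup_{t>0}\Big\{t\,s_t+\int_0^{1-s_t}F^{-1}\Big\}\ \le\ \sup_{\text{policies}}\mathbb E\,u(m_\tau)\ \le\ 2\int_{1/2}^1F^{-1}.$$

The policy in part 1 depends on $t$, which is why part 3 gives only bounds.

## 5. Extensions

We now restrict the principal's tests, and then relax the assumptions on correlation, on the single agent, and on normality.

### 5.1. Tests of One or Two Projects

A balanced round may ask about complicated combinations of projects. Under affiliation, simple questions are enough.

**Theorem 3 (Pairwise and Single-Project Tests).**

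1. *If projects are affiliated, the value $\min\{1,2p\}$ is approached by policies consisting of pairwise comparisons followed by noisy tests of one project.*
2. *Fix $\rho\in(0,1)$ and $z\in\mathbb R$. Let the projects have unit variance, common correlation $\rho$, and common mean $-z\sqrt\rho-\sqrt{2(1-\rho)\log N}$. Let the target be to pass at least one project. As $N\to\infty$, both $p$ and the best approval probability using only single-project tests converge to $\Phi(-z)$.*

In part 2, the principal must examine many projects to find a good one. Testing them individually reveals their common quality along the way, and stopping is then worthless. For $z=0$ and large $N$, single-project tests succeed about half the time, while pairwise comparisons allow her to succeed almost always.

### 5.2. Negative Correlation

With negative correlation, the remaining dimension of uncertainty can favor one bundle at its upper end and another at its lower end. This costs little when approval is unlikely.

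**Proposition 3 (Arbitrary Correlation).** *For any positive definite $\Sigma$, if $p<1/2$ then*
$$2p-4\,\Phi\big(3\Phi^{-1}(p)\big)\le V\le2p.$$

For example, $p=0.1$ implies $0.1997\le V\le0.2$, whatever the number of projects, the covariance or the target.

### 5.3. Committees

We prove the lower bound in Theorem 1 for every closed increasing set $A$. It therefore covers a committee whose members have their own project values, when a bundle passes if enough members expect it to have nonnegative value. If all these values are jointly normal with a positive definite covariance matrix whose entries are nonnegative, then $V\ge\min\{1,2p\}$. We do not claim the upper bound in this setting.

### 5.4. Non-Normal Priors

A density $f$ is affiliated if $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$ for all $x,x'$. For a normal density this agrees with our earlier definition.

**Proposition 4 (Log-Concave Priors).** *Suppose the prior has a log-concave, affiliated density with bounded support. If $p>1-1/e$, pairwise comparisons obtain approval with probability arbitrarily close to one. The constant $1-1/e$ cannot be lowered.*

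The threshold rises from one half to about $0.63$ because the remaining dimension of uncertainty may be skewed.

## 6. Conclusion

For nonnegatively correlated normal projects, control over a sequence of linear tests doubles the full-discovery probability of approval, up to a cap of one. The principal achieves this in the limit by comparing projects first and floating a trial balloon last. If full discovery would succeed more often than not, she runs no risk at all. An approver who lets the proposer choose the comparisons may therefore concede much more than one who insists that projects be evaluated separately. Costly tests, and the exact expected payoff under weighted preferences, are natural next questions.

## Appendix A: Proofs

Under a normal prior we rescale the coordinates so that $\Sigma_{ii}=1$. This preserves each class of tests and the signs in $\Sigma$ and $\Sigma^{-1}$. It also keeps $A$ closed and increasing and $K$ convex.

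We write $C\ge0$ for entrywise nonnegativity and $\preceq$ for the positive semidefinite order. The largest $2\times2$ principal minor of $C$ is $\Delta(C)$, which is zero if $N=1$. The two largest eigenvalues are $\lambda_1(C)\ge\lambda_2(C)$, and interlacing gives $\Delta\le\lambda_1\lambda_2$. When tests come in rounds, the time index counts rounds.

### Proof of Proposition 1

If $m_\tau\in A$, then $m_\tau(S)\ge0$ for some $S\in\mathcal F$. The posterior of $v(S)$ is symmetric about $m_\tau(S)$, so $p_\tau\ge1/2$. The identity is a rearrangement of $\mathbb Ep_\tau=p$. ∎

### Proof of Proposition 2

Ehrhard's (1983) inequality states that, for standard Gaussian measure $\gamma$ and convex sets $B,B'$ of positive measure,
$$\Phi^{-1}\big(\gamma(\tfrac12B+\tfrac12B')\big)\ge\tfrac12\Phi^{-1}(\gamma(B))+\tfrac12\Phi^{-1}(\gamma(B')).$$
For a fixed batch, the posterior mean $M$ is normal, and $R=v-M$ is symmetric and independent of $M$. Let $k(r)=\mathbb P(M+r\in K)$. We claim that
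$$k(r)+k(-r)\le\max\{1,2k(0)\}.$$

This is clear if either term is zero. Otherwise, write $M$ as an affine image of a standard normal vector. Ehrhard's inequality and the convexity of $K$ give $\Phi^{-1}(k(0))\ge(\alpha+\beta)/2$, where $\alpha=\Phi^{-1}(k(r))$ and $\beta=\Phi^{-1}(k(-r))$. If either is infinite, then $k(0)=1$. If $\alpha+\beta\le0$, then $\Phi(\alpha)+\Phi(\beta)\le1$. If $\alpha+\beta>0$, then $\Phi(\alpha)+\Phi(\beta)\le2\Phi((\alpha+\beta)/2)$, because $\Phi(x+t)+\Phi(x-t)$ decreases in $t\ge0$ when $x>0$. This proves the claim.

Averaging over $R$ gives $1-p\le\max\{1/2,k(0)\}$. Since $1-p>1/2$, the failure probability $k(0)$ is at least $1-p$. ∎

### Proof of Theorem 1

We use three lemmas. In them, and in the resulting lower bound, $A$ may be any closed increasing set.

**Lemma 1.** *At a nondegenerate posterior $N(m,C)$ with outlook $\pi$, run a batch of noisy neutral tests $a_k$, and let $Q=\sum_ka_ka_k^\top$. Let $\lambda$ be the largest eigenvalue of $C^{1/2}QC^{1/2}$. The new outlook $\pi'$ satisfies*
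$$\operatorname{Var}(\pi')\le\Big(\frac{\lambda}{1+\lambda}\Big)^2\pi(1-\pi).$$

*Proof.* Let $X=C^{-1/2}(v-m)$, written in an orthonormal eigenbasis of $C^{1/2}QC^{1/2}$ with eigenvalues $l_k$. The batch is equivalent to observing
$$Y_k=\sqrt{r_k}\,X_k+\sqrt{1-r_k}\,W_k,\qquad r_k=\frac{l_k}{1+l_k},$$
where $W$ is standard normal and independent of $X$. Expand $\mathbf 1\{v\in A\}=\sum_\alpha f_\alpha H_\alpha(X)$ in orthonormal Hermite polynomials. Since $\mathbb E[H_\alpha(X)\mid Y]=\prod_kr_k^{\alpha_k/2}H_\alpha(Y)$,
$$\operatorname{Var}(\pi')=\sum_{\alpha\ne0}f_\alpha^2\prod_kr_k^{\alpha_k}.$$
The coefficients of degree one form the vector $C^{-1/2}c$. It lies in the kernel of $C^{1/2}QC^{1/2}$, because $Qc=0$. So the terms of degree one vanish. Each remaining product is at most $(\max_kr_k)^2$, and $\sum_{\alpha\ne0}f_\alpha^2=\pi(1-\pi)$. ∎

**Lemma 2.** *A balanced round of strength $\delta$, with new covariance $C'$, has the following properties.*

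(a) $\operatorname{Var}(\pi')\le\delta^2\pi(1-\pi)$.

(b) $C'=(1-\delta)C+\delta yy^\top$ *and* $\Delta(C')\le(1-\delta)\Delta(C)$.

(c) *If $C\ge0$, then $c\ge0$ and $C'\ge0$.*

*Proof.* Let $\theta=C^{-1/2}y$. The vector $C^{-1/2}c$ is a multiple of $\theta$, so the tests are neutral. Also
$$C^{1/2}QC^{1/2}=\frac{\delta}{1-\delta}(I-\theta\theta^\top).$$
Lemma 1 gives (a).

Inverting $C^{-1}+Q$ gives $C'=C^{1/2}[(1-\delta)I+\delta\theta\theta^\top]C^{1/2}$, which is the formula in (b). Write the matrix with columns $C^{1/2}e_i$ and $C^{1/2}e_j$ as $OG$, where $O$ has two orthonormal columns and $G$ is $2\times2$. The $\{i,j\}$ minor of $C$ is $(\det G)^2$. That of $C'$ is
$$(\det G)^2\,(1-\delta)\big(1-\delta+\delta|O^\top\theta|^2\big)\le(1-\delta)(\det G)^2.$$

If $C\ge0$, then $t\mapsto\mathbb P(v+tCe_i\in A)$ is nondecreasing. Differentiating the normal density shows that its derivative at zero is $c_i$. Thus $c\ge0$, so $y\ge0$ and $C'\ge0$. ∎

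For the second phase, take a posterior with mean $m$ and positive definite covariance $C$. Let $i$ maximize $C_{ii}$, and define
$$\xi=\frac{v_i-m_i}{\sqrt{C_{ii}}},\qquad d=\frac{Ce_i}{\sqrt{C_{ii}}},\qquad R=v-m-d\xi,\qquad\tilde p=\mathbb P(m+d\xi\in A\mid\text{history}).\tag{1}$$
Under this posterior $R$ has mean zero, and
$$\operatorname{Var}(R_j)=C_{jj}-\frac{C_{ij}^2}{C_{ii}}\le\min\Big\{C_{ii},\frac{\Delta(C)}{C_{ii}}\Big\}\le\sqrt{\Delta(C)}.\tag{2}$$

**Lemma 3.** *Let $\Sigma\ge0$. Suppose a first phase of noisy tests ends with outlook $p^\circ$ and a covariance that always satisfies $C\ge0$ and $\Delta(C)\le D$, for a constant $D>0$. For any $k\ge2$, at most $k-1$ further noisy tests of project $i$ give*
$$\mathbb P(m_\tau\in A)\ge\min\{1,2p\}-2\,\mathbb E|p^\circ-p|-4ND^{1/6}-3\sqrt{\frac{\log k}{k}}.$$

*Proof.* Choose the tests so that $\xi$ has posterior variance $1-j/k$ after $j$ of them. Given the first phase, $R$ is independent of $\xi$. The posterior means of $v$ therefore have the law of $(m+dB_{j/k})_{j<k}$, where $B$ is a standard Brownian motion.

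Since $d\ge0$, we have $m+dx\in A$ exactly when $x\ge x_0$, for some $x_0\in[-\infty,\infty]$. Thus $\tilde p=\Phi(-x_0)$. If $x_0\le0$, approval is immediate. Otherwise it occurs whenever $B$ reaches $x_0+h$ by time one and rises by at most $h$ from the start of each grid interval. By the reflection principle, this has probability at least
$$2\Phi(-x_0-h)-2k\,\Phi(-h\sqrt k)\ge2\tilde p-h-ke^{-h^2k/2}.$$
Taking $h=2\sqrt{\log k/k}$, the conditional approval probability is at least $\min\{1,2\tilde p\}-3\sqrt{\log k/k}$.

It remains to compare $\tilde p$ with $p^\circ$. Let $\iota=(1,\dots,1)$. If $v-r\iota\in A$ and $|R|\le r$, then $m+d\xi=v-R\in A$. Hence, for every $r>0$,
$$\mathbb E(p^\circ-\tilde p)^+\le\mathbb P(|R|>r)+\mathbb P(v\in A)-\mathbb P(v-r\iota\in A).\tag{3}$$
By (2), the first term is at most $N\sqrt D/r^2$. Since $\Sigma\iota\ge\iota$, the remaining difference is at most the total variation distance between $v$ and $v-r\Sigma\iota$. That distance is $2\Phi(r\sqrt{\iota^\top\Sigma\iota}/2)-1\le rN$. Taking $r=D^{1/6}$ bounds (3) by $2ND^{1/6}$. The lemma now follows from
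$$\min\{1,2\tilde p\}\ge\min\{1,2p\}-2|p^\circ-p|-2(p^\circ-\tilde p)^+.\qquad∎$$

*Part 1.* Run $T$ balanced rounds with $\delta=6\log(NT)/T$. The condition on $T$ implies $\delta<1$ and $T>48$. Lemma 2 gives $C_T\ge0$ and $\Delta(C_T)\le e^{-\delta T}=(NT)^{-6}$. The increments of the outlook are orthogonal, so $\mathbb E(p_T-p)^2\le T\delta^2/4$. By Lemma 3 with $k=T$, the approval probability falls short of $\min\{1,2p\}$ by at most
$$\frac{6\log(NT)}{\sqrt T}+\frac4T+3\sqrt{\frac{\log T}{T}}\le\frac{10\log(NT)}{\sqrt T}.$$
Let $T\to\infty$ and apply Proposition 1.

*Part 2.* Suppose $\Sigma_{12}<0$, and take $\mathcal F=\{\{1\},\{2\}\}$. Only the first two coordinates enter $A$, so we regard it as a subset of $\mathbb R^2$. Set $\mu_2=-z<0$. By continuity there is $b>0$ such that $\mu_1=-b$ gives $p=1/2$. Since $1/2\le\Phi(-b)+\Phi(-z)$, we have $b=O(\Phi(-z))$ as $z\to\infty$. Fix $z$ large enough that
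$$\mathbb E[v_1v_2]=\Sigma_{12}+bz<0.\tag{4}$$

Suppose a sequence of policies has approval probability tending to one. The terminal posterior means of $(v_1,v_2)$ are bounded in $L^2$, and the terminal covariances are bounded. Along a subsequence they converge jointly in law to a pair $(M,C)$. The normal law is weakly continuous in its parameters, so the mixture of the laws $N(M,C)$ is still the prior of $(v_1,v_2)$. Since $A$ is closed, $M\in A$ almost surely. Almost every component therefore gives $A$ probability at least $1/2$, and hence exactly $1/2$.

Consider such a component with, say, $M_1\ge0$. The event $\{x_1\ge0\}\subseteq A$ must have probability exactly $1/2$, so $M_1=0$ and $C_{11}>0$. Moreover, $\{x_1<0\le x_2\}$ has probability zero. This forces $C_{12}\ge0$, since otherwise the conditional mean of $x_2$ would be positive for very negative $x_1$. The component's expectation of $x_1x_2$ is therefore $M_1M_2+C_{12}\ge0$. Averaging over components contradicts (4). ∎

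### Proof of Corollary 1

After the opening, consider the projects whose values have not been revealed exactly. Their posterior precision is a principal submatrix of $\Sigma^{-1}+\sum aa^\top$, where the sum is over the noisy tests. Its off-diagonal entries are nonpositive, so these projects remain affiliated. The section of $A$ at the revealed values is closed and increasing.

The uniform lower bound just proved, together with Proposition 1, shows that the principal's value is $\mathbb E\min\{1,2p_\nu\}$. Subtract this from $\min\{1,2p\}$ and use $\mathbb Ep_\nu=p$. ∎

### Proof of Theorem 2

If $N=1$, then $p>1/2$ already implies $\mu\in A$. Let $N\ge2$.

*Step 1: the worst result of a round.* Let $q$ be the current probability of $K$, and run a balanced round of strength $\delta$. Standardize its results to a standard normal vector $Y\in\mathbb R^{N-1}$, and let $h(s)=\mathbb P(v\in K\mid Y=s)$. The function $h$ is positive and smooth, with bounded gradient. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa 1973).

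We have $\mathbb Eh(Y)=q$, and Lemma 2 gives $\operatorname{Var}h(Y)\le\delta^2q$. Neutrality gives $\mathbb E[Yh(Y)]=0$. Gaussian integration by parts and the Cauchy–Schwarz inequality then yield
$$\mathbb E\nabla h(Y)=0,\qquad\big|\mathbb E[Y\cdot\nabla h(Y)]\big|=\big|\operatorname{Cov}(|Y|^2,h(Y))\big|\le\delta\sqrt{2Nq}.$$
For any $s$, concavity gives $\log h(s)\le\log h(Y)+\nabla h(Y)\cdot(s-Y)/h(Y)$. Multiply by $h(Y)/q$, take expectations, and apply Jensen's inequality to the first term:
$$\log h(s)\le\log\frac{\mathbb Eh(Y)^2}{q}+\delta\sqrt{\frac{2N}q}\le\log q+\frac{\delta^2}q+\delta\sqrt{\frac{2N}q}.\tag{5}$$

*Step 2: the choice of strengths.* Let $q_n=1-p_n$ and $g_n=1/2-q_n$, so that $q_0,g_0>0$. Consider the infinite sequence of balanced rounds with strengths
$$\delta_n=\frac{g_n\sqrt{q_n}}{3(n+1)\sqrt N}.$$
The last two terms of (5) sum to at most $g_n$. For every result, therefore,
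$$0<q_{n+1}\le(1/2-g_n)e^{g_n}<1/2.$$
So $q_n$ and $g_n$ stay positive, and the sequence is well defined.

Each of $q_{n+1}/q_n-1$ and $g_{n+1}/g_n-1$ is a martingale difference with conditional variance at most $(n+1)^{-2}$. For each, the sum over $n$ and the sum of squares converge almost surely. The corresponding infinite products have positive factors, so they converge to positive limits. Thus $q_n\to q_\infty\in(0,1/2)$ and $\sum_n\delta_n=\infty$ almost surely.

*Step 3: approval in finite time.* By Lemma 2, $C_n\ge0$ and $\Delta(C_n)\to0$. The covariances decrease in the positive semidefinite order, so they converge. The limit has nonnegative entries and vanishing $2\times2$ principal minors, so it equals $dd^\top$ for some $d\ge0$.

By martingale convergence, $m_n\to m_\infty$, and the law of $v$ given the entire history is $N(m_\infty,dd^\top)$. The boundary of $A$ has prior probability zero. This law therefore gives the interior $A^\circ$ probability $1-q_\infty>1/2$, almost surely.

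The set $A^\circ$ is increasing. If $m_\infty\notin A^\circ$, then $m_\infty+dx\notin A^\circ$ for all $x\le0$, and $A^\circ$ would have probability at most $1/2$. Hence $m_\infty\in A^\circ$, and $m_n\in A$ for some finite $n$. Stop at the first such $n$. ∎

### Proof of Corollary 2

For part 1, apply Theorem 1 to the target $\{S:w(S)\ge t\}$. If this list is empty, both sides are zero.

For part 2, note that $U$ takes finitely many values. Its smallest median $t_*$ therefore satisfies $\mathbb P(U\ge t_*)>1/2$. If $t_*=0$ there is nothing to prove, and otherwise Theorem 2 applies. The largest median $t^*$ satisfies $\mathbb P(U>t^*)<1/2$, so Proposition 1 gives $\mathbb P(u(m_\tau)>t^*)<1$.

For the upper bound in part 3, integrate part 1 over $t$ and use $\int_0^\infty s_t\,dt=2\int_{1/2}^1F^{-1}$. For the lower bound, run a policy that reaches payoff $t$ with probability $s$ close to $s_t$, and reveal every value if it fails. On failure the payoff is $U$. The integral of $U$ over any event of probability $1-s$ is at least $\int_0^{1-s}F^{-1}$. Let $s\to s_t$. ∎

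### Proof of Theorem 3

*Part 1.* For $N=1$, Lemma 3 applies with no first phase. Let $N\ge2$. At each round put $\hat c=c/|c|$, or $\hat c=e_1$ if $c=0$. Run the neutral tests
$$a_{ij}=\sqrt\delta\,(\hat c_je_i-\hat c_ie_j)\quad(i<j),\qquad\text{for which}\quad\sum_{i<j}a_{ij}a_{ij}^\top=\delta(I-\hat c\hat c^\top).\tag{6}$$
If the current posterior is affiliated, then $C\ge0$, and $\hat c\ge0$ by Lemma 2(c). The tests are then pairwise comparisons. They add nonpositive off-diagonal entries to the precision, so the next posterior is affiliated too.

Run $T$ rounds with $\delta=T^{-3/4}$. Since $\lambda_1(C)\le N$ throughout, Lemma 1 gives $\mathbb E(p_T-p)^2\le T\delta^2N^2/4\to0$. Moreover,
$$C_T^{-1}\succeq\delta\Big(TI-\sum_{n<T}\hat c_n\hat c_n^\top\Big).$$
The sum is positive semidefinite with trace $T$, so its second eigenvalue is at most $T/2$. Hence $\lambda_2(C_T)\le2/(\delta T)$ and $\Delta(C_T)\le2N/(\delta T)\to0$. Apply Lemma 3 with $k=T$, and let $T\to\infty$.

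*Part 2.* Let $\ell=\sqrt{\log N}$, and write
$$v_i=\sqrt\rho\,(Z-z)+\sqrt{1-\rho}\,(\epsilon_i-\sqrt2\,\ell),$$
where $Z$ and the $\epsilon_i$ are independent standard normals. Here $A=\{x:\max_ix_i\ge0\}$. Since $\max_i\epsilon_i-\sqrt2\,\ell\to0$ in probability, $p\to\Phi(-z)$. Full discovery uses single-project tests, so only an upper bound is needed. All limits below are uniform over single-project policies.

Let $t_i\in[0,\infty]$ be the total precision of the tests run so far on project $i$. Define
$$r_i=\frac{(1-\rho)t_i}{1+(1-\rho)t_i}\in[0,1],\qquad L=\sum_ir_i.$$
Normal updating gives
$$\operatorname{Var}(Z\mid\text{history})=\Big(1+\frac{\rho L}{1-\rho}\Big)^{-1},\qquad\operatorname{Var}(\epsilon_i\mid\text{history})\ge\operatorname{Var}(\epsilon_i\mid\text{history},Z)=1-r_i.$$
Hats will denote posterior means. Let $\nu$ be the earlier of $\tau$ and the first time that $L\ge\ell$. One test raises $L$ by at most one, so the law of total variance gives $\mathbb E|\hat\epsilon_\nu|^2\le\mathbb EL_\nu\le\ell+1$.

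On $\{L_\tau<\ell\}$ we have $\tau=\nu$. Approval then requires either $|\hat\epsilon_\nu|\ge\ell$ or $\sqrt\rho(\hat Z_\tau-z)\ge\sqrt{1-\rho}(\sqrt2-1)\ell$. Both probabilities vanish by Markov's inequality, using $\mathbb E\hat Z_\tau^2\le1$.

On $E=\{L_\tau\ge\ell\}$, we have $\mathbb E[(Z-\hat Z_\tau)^2\mathbf 1_E]\to0$. Fix $h>0$. Then
$$\mathbb P(E,\ \hat Z_\tau\ge z-h)\le\Phi(2h-z)+o(1).$$
Since approval implies $p_\tau\ge1/2$,
$$\mathbb P(E,\ \hat Z_\tau<z-h,\ m_\tau\in A)\le2\,\mathbb P(E,\ \hat Z_\tau<z-h,\ v\in A).$$
The right side vanishes, because $v\in A$ implies $Z\ge z-h/2$ outside an event of vanishing probability. Add the three cases, let $N\to\infty$, and then let $h\to0$. ∎

### Proof of Proposition 3

Run the first phase of the two-phase policy, and use the notation (1). Parts (a) and (b) of Lemma 2 need no sign restriction. With (2), they show that $p_T\to p$ and $R\to0$ in probability as $T\to\infty$. For every $r>0$,
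$$\mathbb E|\tilde p-p_T|\le\mathbb P(|R|>r)+\mathbb P\big(\operatorname{dist}(v,\partial A)\le r\big).$$
The boundary $\partial A$ is null, so $\tilde p\to p$ in probability.

Condition on a history with $0<\tilde p<1/2$. By convexity, $\{x:m+dx\in K\}$ is an interval $(-\alpha,\beta)$, possibly unbounded, with $\Phi(-\alpha)+\Phi(-\beta)=\tilde p$. Thus $\alpha,\beta\ge-\Phi^{-1}(\tilde p)>0$.

By reflection, a Brownian motion hits $-\alpha$ and afterward $\beta$ by time one with probability $2\Phi(-2\alpha-\beta)$. The other order is symmetric. By inclusion–exclusion, it leaves the interval with probability at least
$$2\tilde p-2\Phi(-2\alpha-\beta)-2\Phi(-\alpha-2\beta)\ge2\tilde p-4\Phi\big(3\Phi^{-1}(\tilde p)\big).$$
A Brownian path almost surely crosses a level immediately after hitting it. So the approval probability of the tests in Lemma 3 converges to this exit probability as $k\to\infty$. Let $k\to\infty$ and then $T\to\infty$, using bounded convergence. The upper bound is Proposition 1. ∎

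### Proof of Proposition 4

We use two published facts. Under an affiliated density, bounded increasing functions are nonnegatively correlated (Karlin and Rinott 1980). A real random variable with a log-concave density exceeds its mean with probability at most $1-1/e$ (Grünbaum's inequality; see Lovász and Vempala 2007). The second fact proves the first claim for $N=1$, so let $N\ge2$.

Scale $v$ so that $|v|\le1$, and run the rounds (6) with $\delta=T^{-3/4}$. The likelihood of a pairwise comparison is log-concave and log-supermodular. By induction, every posterior is log-concave and affiliated, with $c\ge0$ and $C\ge0$.

Write the results of a round as $s=\sqrt\delta Hv+W$, where $H^\top H=I-\hat c\hat c^\top$ and $Hc=0$. Relative to pure noise, the likelihood of state $x$ is
$$\Lambda(x)=\exp\big(\sqrt\delta\,s\cdot Hx-\delta|Hx|^2/2\big).$$
For $|x|\le1$,
$$\Lambda(x)\ge e^{-1-|s|},\qquad\big|\Lambda(x)-1-\sqrt\delta\,s\cdot Hx\big|\le\delta(1+|s|)^2e^{1+|s|}.$$
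The outlook changes by $\operatorname{Cov}(\mathbf 1_A,\Lambda)/\mathbb E\Lambda$, computed under the current posterior with $s$ fixed. The linear term contributes nothing, because $Hc=0$. The change is therefore at most $\delta(1+|s|)^2e^{2+2|s|}$ in absolute value. Since $|s|\le1+|W|$, its second moment is at most $\kappa_N\delta^2$, where $\kappa_N$ depends only on $N$. Hence $\max_{n\le T}\mathbb E(p_n-p)^2\to0$.

A posterior mean explains at least as much variance as the best linear predictor. Since $\operatorname{Cov}(s)\preceq2I$,
$$\mathbb E\big[|m_{n+1}-m_n|^2\mid\text{history}\big]\ge\frac\delta2\operatorname{tr}(C_nH^\top HC_n)=\frac\delta2\big(\operatorname{tr}C_n^2-|C_n\hat c|^2\big)\ge\frac\delta2\lambda_2(C_n)^2.$$
The expectations of the left side sum to at most one. Some deterministic $n<T$ therefore has $\mathbb E\lambda_2(C_n)^2\le2/(\delta T)$. Stop after that many rounds, and use the notation (1).

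Inequalities (2) and (3) do not use normality. By (2), $R\to0$ in probability as $T\to\infty$. The prior has a density, so (3) then gives $\mathbb E(p_n-\tilde p)^+\to0$. Thus $\tilde p>1-1/e$ with probability tending to one. If $m_n\notin A$, then $m_n+d\xi\in A$ requires $\xi>0$, and Grünbaum's inequality gives $\tilde p\le1-1/e$. Hence $\mathbb P(m_n\in A)\to1$.

For sharpness, take one project with density proportional to $e^x$ on $[-L,1-b]$, where $b>0$ is small and $L$ is large. Its mean $\mu$ is negative, while $p$ can be made arbitrarily close to $1-1/e$. Under any policy, the approval event $E$ satisfies $\mathbb E[v\mathbf 1_E]\ge0$. So $\mathbb E[v\mathbf 1_{E^c}]\le\mu$, and the failure probability is at least $|\mu|/L>0$. ∎
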